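# Limits of the Circle Criterion in Networks with Nonlinearly Delayed Couplings on the Example of Oscillator Rings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Identical linear systems with scalar input and output are coupled over an undirected graph with nonnegative weights. Each node applies a static function to a sum of delayed output differences. Suppose that the nodes are observable and have an undamped oscillatory mode. It is proved that, for *every* continuous nonlinear function vanishing at zero, smooth symmetric delays of size $O(1/N)$ can prevent global synchronization of a large ring of $N$ nodes.

For harmonic oscillators with a positive sector, a bounded Laplace spectrum and symmetric delays, $1/N$ is the exact worst-case order. Identical linear couplings or constant delays give a margin independent of $N$. On rings of unit-frequency oscillators, the margin for the sector $[\mu(1-a),\mu(1+a)]$ is asymptotic to $2\pi/(aN)$ when $0<a\le0.3$.

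Consequently, the circle criterion of Plotnikov (2022), taken with a common sector $0\le\mu_1\le\mu_2$, a scalar multiplier and symmetric delays, is valid exactly when $\mu_1=0$ or $\mu_1=\mu_2$. Multiplying the delay bound by $N/\pi+1/2$ repairs it for all such sectors and all link delays. This factor is asymptotically within four times the best possible.

## 1. Introduction

A synchronization condition is most useful when it remains effective as the network grows. For diffusive coupling one hopes that the node dynamics and the Laplace spectrum suffice to decide how much delay can be tolerated.

Several results support this hope. Bliman and Ferrari-Trecate (2008) obtained spectral delay bounds for integrators, and Münz et al. (2012) obtained scalable conditions for linear networks. Nonlinearities acting on separate links were treated by Proskurnikov (2013) for delayed integrators, and by Proskurnikov (2014) and Su et al. (2026) for more general nodes without delay. Known fragility results concern other mechanisms: high-order linear consensus on large graphs (Tegling et al., 2023), and delays affecting only the neighbor's signal (Barkai and Morărescu, 2026).

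The closest work is Plotnikov (2022), which extends Plotnikov and Fradkov (2021). There the nonlinearity acts *after* the differences are summed, and each link has its own time-varying delay. The circle criterion of Churilova (1995) and Bryntseva and Fradkov (2019) is applied as though the sum were delayed as a whole.

The present paper finds the cost of this step. Two large link signals may almost cancel at a node. Unequal delays then leave an oscillating remainder, which a nonlinear function converts into a systematic force. On a ring this force can sustain a traveling wave, even if each link has the same delay in both directions. This gives counterexamples to Theorem 2 of Plotnikov (2022), and synchronization conditions of matching order are proved. The neural mass result of that paper uses $\mu_1=0$, and it stands for symmetric delays and nonnegative weights.

Section 2 describes the network and the criterion. Section 3 derives the corrected conditions, the wave and the margins for oscillators. Section 4 works out an example, and Section 5 concludes.

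**Notation.** Here $j$ is the imaginary unit, $|\cdot|$ is the Euclidean norm, and $u_\pm=\max\{\pm u,0\}$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2[0,t_*]$. A term "const" may depend on the network and the solution, but not on the horizon $t_*$.

## 2. Preliminaries

### 2.1 Synchronization

The network is
$$
\begin{gathered}
\dot x_i=Ax_i-Bv_i,\qquad y_i=Cx_i,\qquad v_i=\varphi_i(\sigma_i),\\
\sigma_i(t)=\sum_{k=1}^N\gamma_{ik}\,[y_i(t-\tau_{ik}(t))-y_k(t-\tau_{ik}(t))],
\end{gathered}\tag{1}
$$
with scalar $y_i,v_i$. The weights $\gamma_{ik}=\gamma_{ki}\ge0$ define a connected graph. The functions $\varphi_i$ are continuous and vanish at zero. The delays are measurable with values in $[0,T]$, and are called *symmetric* if $\tau_{ik}=\tau_{ki}$. The network *synchronizes* if $x_i-x_k\to0$ for all $i,k$ along every solution with a continuous initial function.

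Write the Laplace matrix as $L=EE^{\rm T}$, where $E$ is the incidence matrix with columns weighted by $\sqrt{\gamma_{ik}}$. The eigenvalues of $L$ are $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$. A tilde denotes coordinates in an orthonormal eigenbasis, so synchronization means $\tilde x_l\to0$ for $l\ge2$.

Let $w=\sigma-Ly$ be the error caused by the delays. For symmetric delays,
$$
w=E\eta,\qquad \eta_e(t)=f_e(t-\tau_e(t))-f_e(t),\qquad f=E^{\rm T}y,\tag{2}
$$
where $e$ runs over the links.

The *ring of weight* $\gamma$ has links $\{i,i+1\}$ modulo $N$. With $\theta=2\pi/N$, it has $\lambda_2=4\gamma\sin^2(\theta/2)$ and $\lambda_N\le4\gamma$.

### 2.2 Circle Criterion for Time-Delay Networks

The sector condition is
$$
0\le\mu_1\le\varphi_i(\sigma)/\sigma\le\mu_2\quad(\sigma\ne0),\qquad\mu_2>0.\tag{3}
$$
Put $m=\mu_1+\mu_2$, $q=\mu_1\mu_2$ and $a=(\mu_2-\mu_1)/m$. A multiplier $\nu>0$ is *admissible* if $4\nu q<1$. With $G(p)=C(pI-A)^{-1}B$ and $W=\lambda G(j\omega)$, define
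$$
\pi(\omega)=(1-4\nu q)\Big[\Big(q\nu-\frac{T^2\omega^2}{4}\Big)|W|^2+m\nu\operatorname{Re}W\Big]+\nu(1-\nu m^2).
$$
Two conditions will be used.

- **H:** for some $\mu_0\in[\mu_1,\mu_2]$, all matrices $A-\mu_0\lambda_lBC$, $l\ge2$, are Hurwitz.
- **F$(\lambda,\nu,T)$:** for some $\epsilon>0$, one has $\pi(\omega)\ge\epsilon(1+|W|^2)$ whenever $j\omega$ is not an eigenvalue of $A$.

Letting $\omega\to\infty$ shows that F implies $\nu m^2<1$. The statement under examination is:

**(P)** *If (3), H and F$(\lambda_l,\nu,T)$, $l\ge2$, hold with one admissible $\nu$, then the network synchronizes.*

For nodes in normal form without imaginary eigenvalues, (P) is Theorem 2 of Plotnikov (2022) with a common sector and a scalar multiplier. The feedback sign is reversed here, which leaves $\pi$ unchanged.

The strict Kalman–Yakubovich–Popov (KYP) lemma is needed in the following form (Rantzer, 1996). Let $A_0$ be Hurwitz. Let the Hermitian extension of a real quadratic form satisfy $\mathcal F(x,u)\ge\epsilon|u|^2$ whenever $j\omega x=A_0x-Bu$, $\omega\in\mathbb R$. Then there are $P=P^{\rm T}$ and $\epsilon'>0$ such that
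$$
2x^{\rm T}P(A_0x-Bu)\le\mathcal F(x,u)-\epsilon'(|x|^2+u^2)\quad\text{for all real }x,u.
$$

### 2.3 Oscillator Model

The main example is
$$
\dot y_i=-\zeta y_i-z_i-v_i,\qquad\dot z_i=y_i,\qquad\zeta\ge0.\tag{4}
$$
The linear part is a harmonic oscillator for $\zeta=0$ and a normalized neural mass population for $\zeta=2$.

Let $\mu_1>0$ and $\lambda_N\le\Lambda$. Then H holds, $\operatorname{Re}G(j\omega)\ge0$, and $|\omega G(j\omega)|\le\omega^2/(\omega^2-1)$ for $\omega>1$. Suppose that $\nu<1/m^2$, $\omega_1>1$ and
$$
T\omega_1<2\sqrt{q\nu},\qquad \frac{T\Lambda\omega_1^2}{\omega_1^2-1}<2\sqrt{\nu(1-\nu m^2)}.\tag{5}
$$
The first inequality gives F$(\lambda_l,\nu,T)$ on $|\omega|\le\omega_1$, and the second gives it on $|\omega|\ge\omega_1$. With $\nu=1/(2m^2)$ and $\omega_1=2$, the hypotheses of (P) therefore hold for every $N$ whenever
$$
T<T_0:=\frac1m\min\Big\{\sqrt{q/2},\ \frac{3}{4\Lambda}\Big\}.\tag{6}
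$$

## 3. Main Result

### 3.1 Synchronization Conditions. General Case

Assume (3) and H, and put $s=Ly$.

*Arbitrary delays.* Take $u\in\mathbb R^N$, ordered so that $u_1\ge\dots\ge u_N$. Sorting and summing across cuts is a familiar device in consensus theory (e.g. Hendrickx and Tsitsiklis, 2013). Set
$$
F_r=\sum_{i\le r}(Lu)_i=\sum_{i\le r<k}\gamma_{ik}(u_i-u_k),\qquad F_0=F_N=0.
$$
Let $g_r$ be any partial sum over $k$ of the terms $\gamma_{rk}(u_r-u_k)$. Then $-F_{r-1}\le g_r\le F_r$, so
$$
2|g_r|\le(F_r+F_{r-1})+|F_r-F_{r-1}|.
$$
The discrete Wirtinger inequality (Fan et al., 1955) states that $\sum(F_r-F_{r-1})^2\ge4\sin^2(\pi/2N)\sum F_r^2$. Hence $\sum(F_r+F_{r-1})^2\le\cot^2(\pi/2N)\,|Lu|^2$, and
$$
|g|\le K_N|Lu|,\qquad K_N=\frac12\Big(1+\cot\frac{\pi}{2N}\Big)\le\frac N\pi+\frac12.
$$
For $t\ge T$,
$$
w_i(t)=-\int_0^T\sum_{k:\,\tau_{ik}(t)\ge h}\gamma_{ik}(\dot y_i-\dot y_k)(t-h)\,dh.
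$$
Thus $|w(t)|\le K_N\int_{t-T}^t|\dot s|$, and Young's inequality gives
$$
\|w\|^2\le K_N^2T^2\|\dot s\|^2+\text{const}.\tag{7}
$$

*Symmetric delays.* By (2), $\tilde w_1=0$. Also $\sum_{l\ge2}\tilde w_l^2/\lambda_l\le|\eta|^2$, because $E^{\rm T}L^\dagger E$ is an orthogonal projector. Since $\|\eta\|^2\le T^2\|\dot f\|^2+\text{const}$,
$$
\sum_{l\ge2}\lambda_l^{-1}\big(\|\tilde w_l\|^2-T^2\|\dot{\tilde s}_l\|^2\big)\le\text{const}.\tag{8}
$$

*Stability.* Both (7) and (8) have the form
$$
\sum_l c_l\big(\|\tilde w_l\|^2-\bar T^2\|\dot{\tilde s}_l\|^2\big)\le\text{const}.\tag{9}
$$
In the first case $\bar T=K_NT$ and all $c_l>0$ are equal. In the second, $\bar T=T$, $c_1=0$ and $c_l=\varkappa/\lambda_l$ with any $\varkappa>0$. For $c_l>0$ put $\nu_l=1/(4q+4c_l)$, and assume F$(\lambda_l,\nu_l,\bar T)$ for $l\ge2$.

Let $Q(v,\sigma)=v^2-mv\sigma+q\sigma^2$. By (3) and orthogonality, $\sum_lQ(\tilde v_l,\tilde\sigma_l)\le0$. Completing the square in $w$ gives the scalar inequality
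$$
Q(v,s+w)+c_lw^2\ge Q(v,s)-\nu_l(2qs-mv)^2.
$$
For the mode $l=1$, the left side is at least $(1-\nu_1m^2)\tilde v_1^2\ge0$ in the first case and equals $\tilde v_1^2$ in the second. For $l\ge2$ define a quadratic form in $(\tilde x_l,\tilde v_l)$ by
$$
\mathcal F_l=Q(\tilde v_l,\tilde s_l)-\nu_l(2q\tilde s_l-m\tilde v_l)^2-c_l\bar T^2\dot{\tilde s}_l^{\,2},
$$
where $\tilde s_l=\lambda_lC\tilde x_l$ and $\dot{\tilde s}_l=\lambda_lC(A\tilde x_l-B\tilde v_l)$. Then (9) yields $\int_0^{t_*}\sum_{l\ge2}\mathcal F_l\,dt\le\text{const}$.

At frequency $\omega$ one has $\tilde s_l=-W\tilde v_l$, and $\mathcal F_l=\pi(\omega)|\tilde v_l|^2/\nu_l$. The new input $u=\tilde v_l-\mu_0\tilde s_l$ equals $(1+\mu_0W)\tilde v_l$. Hence F gives the hypothesis of the KYP lemma for $A_0=A-\mu_0\lambda_lBC$, with the excluded frequencies covered by continuity.

Since $\mathcal F_l\le0$ for $u=0$ and $A_0$ is Hurwitz, the resulting matrix $P_l$ is positive definite. Summing and integrating the KYP inequalities gives $\tilde x_l,\tilde v_l\in L_2[0,\infty)$ for $l\ge2$. Then $\dot{\tilde x}_l\in L_2$, and so $\tilde x_l\to0$.

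*Two special sectors.* Let F$(\lambda_l,\nu,T)$ hold with one admissible $\nu$.

If $\mu_1=\mu_2=\mu$, then
$$
\pi=(1-4\nu q)\big[\nu|1+\mu W|^2-T^2\omega^2|W|^2/4\big],
$$
which is the test of Kao and Lincoln (2004). It survives any admissible increase of $\nu$. For small $\varkappa$, all the multipliers $\nu_l$ of the symmetric case exceed $\nu$.

If $\mu_1=0$, choose $\varkappa$ so that $\nu_l=\nu\lambda_l/\lambda_N$. Then $\pi/\nu_l$ is affine in $\lambda_l$ and equals $1$ at zero. Thus F at $\lambda_N$ implies F$(\lambda_l,\nu_l,T)$ for all $l\ge2$.

This proves the corrected criterion.

**Theorem 1.** *Under (3) and H, the network (1) synchronizes in each of the following cases, where F is required for all $l\ge2$.*

1. *The delays are arbitrary, and F$(\lambda_l,\nu,K_NT)$ holds with one admissible $\nu$.*
2. *The delays are symmetric, and F$(\lambda_l,\nu_l,T)$ holds with $\nu_l=1/(4q+4\varkappa/\lambda_l)$ for some $\varkappa>0$.*
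3. *The delays are symmetric, $\mu_1=0$ or $\mu_1=\mu_2$, and F$(\lambda_l,\nu,T)$ holds with one admissible $\nu$.*

### 3.2 Desynchronization Conditions. General Case

Consider a ring of fixed weight $\gamma$ with $\varphi_i=\varphi$. No sector is assumed. Let $(A,C)$ be observable, and let $\omega_0>0$ be the largest number such that $j\omega_0$ is an eigenvalue of $A$. Rescale time so that $\omega_0=1$.

The construction combines dither averaging (Zames and Shneydor, 1976) with a fixed-point justification of harmonic balance (Bergen and Franks, 1971). Here the delays themselves produce the dither.

Fix $R,D>0$ and $h\in(0,1)$. A *pattern* is a measurable function $\xi(t,\alpha)\in[0,D]$ with period $2\pi$ in $t$ and period $1$ in $\alpha$. Put
$$
S_\xi(t,\alpha)=R\cos t\,[1-\xi(t,\alpha)+\xi(t,\alpha-h)],\qquad J_\xi(t)=\int_0^1\varphi(S_\xi(t,\alpha))\,d\alpha.
$$
For $c\in\mathbb C$ let $\ell_c(t)=\operatorname{Re}(ce^{jt})$. Suppose that two patterns satisfy
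$$
\int_0^{2\pi}\big[J_{\xi^+}(\ell_c)_+-J_{\xi^-}(\ell_c)_-\big]dt>0\quad\text{for all }|c|=1.\tag{10}
$$
A wave will be constructed for the node matrix $A-\zeta BC$, where $|\zeta|\le N^{-3}$.

*Step 1: the delays.* By dominated convergence and compactness of the unit circle, (10) survives a fine mollification. So take $\xi^\pm$ smooth. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ below $-\epsilon$ and to $1$ above $\epsilon$. For $|c|\le1$ set
$$
\xi_c=\chi(\ell_c)\xi^++(1-\chi(\ell_c))\xi^-.
$$
The function $J_{\xi_c}\ell_c$ differs from the integrand in (10) by $O(\epsilon)$. Fix $\epsilon$ so small that
$$
\min_{|c|=1}\int_0^{2\pi}J_{\xi_c}\ell_c\,dt>0.\tag{11}
$$
With $M=\lfloor hN\rfloor$, define the $2\pi$-periodic function $\tau(t)=\theta\,\xi_c(t,Mt/2\pi)$. Give the link $\{i,i+1\}$ the delay $\tau(t+i\theta)$ in both directions.

*Step 2: one scalar equation.* If $y_i(t)=Y(t+i\theta)$ with $Y$ of period $2\pi$, then $\sigma_i(t)=S(t+i\theta)$, where
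$$
S(t)=F(t-\tau(t))-F(t-\theta-\tau(t-\theta)),\qquad F(t)=\gamma[Y(t)-Y(t+\theta)].
$$
Take
$$
Y=Y^0+Z,\qquad Y^0(t)=\frac{R\cos(t-\theta/2)}{2\gamma\theta\sin(\theta/2)}.
$$
By observability, $Y^0=CX^0$ for a $2\pi$-periodic solution of $\dot X^0=AX^0$. Let $Z$ belong to the set $\mathcal Z$ of $2\pi$-periodic functions whose supremum norm and Lipschitz constant are at most $K$. The constant $K$ is chosen in Step 3.

Then $F(t)=(R/\theta)\sin t+O(\theta)$. Taylor's formula gives
$$
F(t-\tau(t))=(R/\theta)\sin t-R\,\xi_c(t,Mt/2\pi)\cos t+O(\theta).
$$
Since $M/N=h+O(\theta)$, it follows that
$$
S(t)=S_{\xi_c}(t,Mt/2\pi)+O(\theta)\tag{12}
$$
uniformly in $t$, $c$ and $Z$.

Put $v=\varphi(S)+\zeta Y$. The last term is $O(1/N)$. So, for large $N$,
$$
|v|\le V:=1+\max\{|\varphi(\sigma)|:|\sigma|\le R(1+D)+1\}.
$$
Let $\hat v=\int_0^{2\pi}v\,e^{jt}dt$. By (12), uniform continuity and averaging over the fast variable, $\operatorname{Re}(c\hat v)$ tends uniformly to the integral in (11). Hence, for large $N$,
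$$
\operatorname{Re}(c\hat v)>0\quad\text{for }|c|=1,\ Z\in\mathcal Z.\tag{13}
$$

*Step 3: the fixed point.* Let $v^{(k)}$ be the Fourier coefficients of $v$, and set
$$
X^1=\sum_{|k|\ge2}(A-jkI)^{-1}Bv^{(k)}e^{jkt}.
$$
These inverses exist and are $O(1/|k|)$. The Cauchy–Schwarz inequality bounds $\sup|X^1|$ by a fixed multiple of $V$. The same follows for $\sup|\dot X^1|$ from
$$
\dot X^1=AX^1-B\Big(v-\sum_{|k|\le1}v^{(k)}e^{jkt}\Big).
$$
Thus $K$ can be chosen, depending only on $A,B,C,V$, so that $CX^1\in\mathcal Z$ for large $N$.

Let $\Pi$ be the radial retraction of $\mathbb C$ onto the closed unit disc. The continuous map
$$
(Z,c)\mapsto\big(CX^1,\ \Pi(c-\overline{\hat v})\big)
$$
sends the compact convex set $\mathcal Z\times\{|c|\le1\}$ into itself. By Schauder's theorem it has a fixed point.

If $|c|=1$ at this point, then $c-\overline{\hat v}=\rho c$ with $\rho\ge1$. This gives $\operatorname{Re}(c\hat v)=1-\rho\le0$, contrary to (13). Therefore $|c|<1$, and $\hat v=0$.

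Let $x_*$ solve $\dot x_*=(A-\zeta BC)x_*-Bv^{(0)}$. Then
$$
x_i(t)=(X^0+X^1)(t+i\theta)+x_*(t)
$$
solves the network equations exactly. The difference $y_i-y_{i+1}=F(t+i\theta)/\gamma$ is periodic and nonzero. This establishes the following lemma.

**Lemma 1.** *In the setting of this subsection, let (10) hold. For all large $N$ and all $|\zeta|\le N^{-3}$, the ring with node matrix $A-\zeta BC$ fails to synchronize for some smooth periodic symmetric delays bounded by $D\theta$.*

*Every nonlinear function admits patterns satisfying (10).* If $\varphi$ is not linear, there are $d_1+d_2+d_3=0$ with
$$
\kappa:=\tfrac13[\varphi(d_1)+\varphi(d_2)+\varphi(d_3)]\ne0.
$$
Otherwise $\varphi$ would be odd, additive and continuous, hence linear.

Take $h=1/3$. Choose a $1$-periodic step function $g$ with $g(\alpha-1/3)-g(\alpha)=d_l$ on the $l$th third of the period. Put $D=4\max|g|/R$ and
$$
\xi=\frac D2+\frac{g(\alpha)}{R\cos t}\ \text{ if }|\cos t|\ge\tfrac12,\qquad\xi=\frac D2\ \text{ otherwise}.
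$$
As $R\to0$, the function $J_\xi$ tends uniformly to $\kappa$ on $\{|\cos t|\ge1/2\}$ and to zero elsewhere, while $J_0\to0$.

Choose $(\xi^+,\xi^-)=(\xi,0)$ if $\kappa>0$, and $(0,\xi)$ if $\kappa<0$. Since $\ell_c(t+\pi)=-\ell_c(t)$, the integral in (10) tends to
$$
\frac{|\kappa|}2\int_{|\cos t|\ge1/2}|\ell_c|\,dt.
$$
This is bounded away from zero on $|c|=1$. So (10) holds for a small $R$, with $D$ depending only on $\varphi$.

*The delays can vary slowly.* Suppose also that $\pm j$ are the only nonzero imaginary eigenvalues of $A$, and that $N\equiv2\pmod3$. Repeat the construction with $6\pi$-periodic functions, the node shift $\theta+2\pi$, and a fixed $M\in\mathbb Z+1/3$.

The ring closes because $N(\theta+2\pi)\in6\pi\mathbb Z$. One node shift changes the fast variable by $1/3+M/N$ modulo $1$. The series for $X^1$ now runs over $k\in\frac13\mathbb Z\setminus\{0,\pm1\}$, and $\hat v=\frac13\int_0^{6\pi}ve^{jt}dt$. The constant $K$ is independent of $M,\gamma,N$.

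The contribution of $Z$ to $F$ is at most $2\gamma K$, so the error in (12) becomes $O(\gamma+M/N)$. Choose $M$ large, then $\gamma$ small, then $N$ large. This gives (13), and the rest of Step 3 is unchanged. Now $|\dot\tau|=O(1/N)$, and the main negative result follows.

**Theorem 2.** *For every continuous nonlinear $\varphi$ with $\varphi(0)=0$ there is $D(\varphi)$ with the following property. Let $(A,C)$ be observable with largest imaginary eigenvalue $j\omega_0$, $\omega_0>0$, and let $\gamma>0$. For all large $N$, the ring of weight $\gamma$ fails to synchronize for some smooth periodic symmetric delays satisfying*
$$
0\le\tau_{ik}(t)\le\frac{2\pi D(\varphi)}{\omega_0N}.
$$
*The same holds for the node matrix $A-\zeta BC$ with $|\zeta|\le N^{-3}$. If $\pm j\omega_0$ are the only nonzero imaginary eigenvalues, $\gamma$ is small enough and $N\equiv2\pmod3$, one can also require $|\dot\tau_{ik}|=O(1/N)$.*

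### 3.3 Synchronization Conditions of Oscillator Networks

Consider (4) with $\mu_1>0$ and $\lambda_N\le\Lambda$. By (6) and Theorem 1, the network synchronizes for $T<T_0/K_N$. For identical linear couplings and symmetric delays, it synchronizes for $T<T_0$ computed with $\mu_1=\mu_2$. For nonlinear couplings, Theorem 2 applies with $\gamma=\Lambda/4$.

Time variation of the delays is essential. To see this, let $\zeta=0$ and let the delays be constant and symmetric. Rescale the weights, $\Lambda$ and the arguments of $\varphi_i$ so that $\mu_{1,2}=1\mp a$. Then
$$
v=\sigma+n,\qquad|n_i|\le a|\sigma_i|.\tag{14}
$$
For small $T$ depending only on $\Lambda$, the linear network with $n=0$ synchronizes. Its error system is autonomous and retarded, hence exponentially stable. The transfer matrix from $n$ to $\sigma$ is $-\mathcal W(I+\mathcal W)^{-1}$, where
$$
\mathcal W=G(j\omega)\,E\operatorname{diag}\{e^{-j\omega\tau_e}\}E^{\rm T}.
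$$
For $|\omega|\ge\Omega:=2\Lambda+1$, the norm of $\mathcal W$ is at most $1/2$, so the gain is at most $1$. For $|\omega|\le\Omega$, $\omega\ne\pm1$, the number $G(j\omega)$ is imaginary. If $\Omega T<\pi/2$, then
$$
|\operatorname{Re}u^*\mathcal Wu|\le\sin(\Omega T)\,|u|\,|\mathcal Wu|,
$$
and so $|u+\mathcal Wu|\ge\cos(\Omega T)|\mathcal Wu|$. When $\cos(\Omega T)>a$, the small-gain theorem gives $n\in L_2$, and synchronization follows.

**Theorem 3.** *Consider harmonic oscillators ($\zeta=0$) with a common function $\varphi$ satisfying (3), $\mu_1>0$. Let $T_N(\varphi)$ be the supremum of $T$ such that every connected $N$-node network with $\lambda_N\le\Lambda$ synchronizes for all symmetric delays in $[0,T]$.*

1. *If $\varphi$ is linear, then $\inf_NT_N(\varphi)>0$.*
2. *If $\varphi$ is nonlinear, then $T_0/K_N\le T_N(\varphi)\le2\pi D(\varphi)/N$ for large $N$.*

*If only constant symmetric delays are admitted, the margin is bounded away from zero in both cases.*

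Now let $0<\mu_1<\mu_2$, take any nonlinear $\varphi$ in this sector, and put $\zeta=N^{-3}$. The node is Hurwitz and in normal form. For large $N$ the delays of Theorem 2 satisfy (6), so all hypotheses of (P) hold. Yet the ring does not synchronize.

Together with case 3 of Theorem 1, this classifies the sectors.

**Corollary 1.** *For symmetric delays and a given sector (3), statement (P) is true if and only if $\mu_1=0$ or $\mu_1=\mu_2$. In particular, Theorem 2 of Plotnikov (2022) does not hold as stated.*

### 3.4 Delay Margin of Oscillator Rings

Consider a ring of harmonic oscillators with fixed $\gamma$ and $0<a<1$. Normalize as in (14), and put $T=D\theta$.

**Failure for $D>1/a$.** For a small $\delta\in(0,1)$ take
$$
\varphi(\sigma)=\sigma+a|\sigma|\psi(\sigma),\qquad
\psi(\sigma)=\begin{cases}\cos(2\pi\sigma/\delta),&\sigma\ge0,\\ \cos(2\pi\sigma/\delta^2),&\sigma\le0.\end{cases}
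$$
Let $R=1$ and $h=1/2$. Let $\xi^\pm$ equal $d^\pm(t)$ on the first half of the period in $\alpha$, and zero on the second. Then $S_{\xi^\pm}$ takes the values $\cos t+u$ and $\cos t-u$ equally often, where $u=d^\pm(t)|\cos t|$.

If $(D-1)|\cos t|\ge2\delta$, start from $u=D|\cos t|-2\delta\ge|\cos t|$. Increase $u$ by at most $\delta$ until $\psi(\cos t+u)=\pm1$. Then increase it by at most $\delta^2$ until $\psi(\cos t-u)=\pm1$; the first value changes by $O(\delta)$. This defines measurable $d^\pm\in[0,D]$. For the remaining $t$, put $d^\pm=0$.

In all cases $J_{\xi^\pm}=\cos t\pm aD|\cos t|+O(\delta)$. The integral in (10) is therefore at least
$$
(aD-1)\int_0^{2\pi}|\ell_c\cos t|\,dt-O(\delta),
$$
which is positive for small $\delta$. Lemma 1 applies.

**Estimates for an arbitrary solution.** Now allow any $\varphi_i$ in the sector and any symmetric delays. The symbols $O$ and $o$ refer to $N\to\infty$ and depend only on $a,\gamma,D$. Split $Ly=s+r$, where $s$ is the component in the eigenspaces with $\lambda_l\le1/N$.

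Each mode satisfies
$$
\tfrac12\tfrac{d}{dt}(\tilde y_l^2+\tilde z_l^2)=-\tilde y_l\tilde v_l,\qquad
\tfrac12\tfrac{d}{dt}(\tilde y_l+\tilde z_l)^2=\tilde y_l^2-\tilde z_l^2-(\tilde y_l+\tilde z_l)\tilde v_l.
$$
Integration gives
$$
\langle s,v\rangle\le\text{const},\quad\langle r,v\rangle\le\text{const},\quad\|\tilde z_l\|\le\|\tilde y_l\|+\|\tilde v_l\|+\text{const}.\tag{15}
$$
Thus $\|v\|^2/(1+a)\le\langle\sigma,v\rangle\le\langle w,v\rangle+\text{const}$. It follows that $\|v\|$, $\|\sigma\|$, $\|Ly\|$ and $\|Lz\|$ are all at most $O(\|w\|)+\text{const}$.

If $w\in L_2[0,\infty)$, then $Ly$, $Lz$ and their derivatives are in $L_2$, so the solution synchronizes. Suppose that $w\notin L_2$. Take $t_*$ so large that all terms "const" are absorbed in the error terms below.

For $t\ge T$, equation (4) gives
$$
(y_i-y_k)(t-\tau_{ik})-(y_i-y_k)(t)=\tau_{ik}\,(z_i-z_k)(t)+\rho_{ik},
$$
where $|\rho_{ik}|\le\int_{t-T}^t(T|y_i-y_k|+|v_i-v_k|)$. Define
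$$
w_i^0=\sum_k\gamma_{ik}\Big(\tau_{ik}-\frac T2\Big)(z_i-z_k),\qquad b_i=\frac T2\sum_k\gamma_{ik}|z_i-z_k|.
$$
Then $|w_i^0|\le b_i$. Since $\|E^{\rm T}y\|=O(N)\|Ly\|$,
$$
\|w-w^0\|=O\big(T\|Lz\|+T^2\|E^{\rm T}y\|+T\|v\|\big)+\text{const}=o(1)\|w\|.
$$
The Cauchy–Schwarz inequality and (15) give
$$
\begin{aligned}
\|b\|&\le T\sqrt\gamma\,\|E^{\rm T}z\|\\
&\le T\sqrt\gamma\,\big(\lambda_2^{-1/2}\|s\|+\sqrt N\|r\|+O(\|w\|)\big)\le D\|s\|+o(1)\|w\|.
\end{aligned}
$$
Consequently $\|s\|>0$ and
$$
\|w\|\le(D+o(1))\|s\|,\qquad\|b\|\le(D+o(1))\|s\|.\tag{16}
$$

Symmetry of the delays permits summation by parts. For any vector signal $g$,
$$
|\langle g,w^0\rangle|\le\tfrac T2\|E^{\rm T}z\|\,\|E^{\rm T}g\|=O(\|s\|)\,\|E^{\rm T}g\|.
$$
Here $\|E^{\rm T}s\|\le N^{-1/2}\|s\|$. On the ring, $|b_{i+1}-b_i|\le\frac T2(|(Lz)_i|+|(Lz)_{i+1}|)$, so $\|E^{\rm T}b\|=o(1)\|s\|$ as well. Therefore, for every fixed Lipschitz function $\Phi$,
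$$
\langle g,w^0\rangle=o(1)\|s\|^2\quad\text{if }g_i=\Phi(s_i,b_i).\tag{17}
$$

**Synchronization for $D<\sqrt{1-a^2}/a$.** The identity
$$
|w|^2+|n|^2-|\sigma|^2=|Ly+n|^2-2v^{\rm T}Ly,
$$
with (14) and (15), gives $(1-a^2)\|n\|^2\le a^2\|w\|^2+\text{const}$. The first inequality in (15), with (17), gives $(1-o(1))\|s\|\le\|n\|$. For large $N$ these bounds contradict (16).

**Synchronization for $D<1/a$ when $a\le0.3$.** This step uses the pointwise bound $|w_i^0|\le b_i$. Put
$$
\beta=\frac{a^2}{1-a^2},\qquad\kappa_1=\frac12-\frac1{4(1+a)},\qquad\kappa_2=\frac12-\frac1{4(1-a)}.
$$
For $a\le0.3$ one has $\kappa_1\ge a$ and $\kappa_2\ge0$.

For scalars $s,r,w$, for $u=aw$ and for $k\in[1-a,1+a]$,
$$
k(s+\beta r)(s+r+w)-sr-sw\ge\mathcal M(s,u),\tag{18}
$$
where
$$
\mathcal M(s,u)=\tfrac12(s^2-u^2)+\min\{\kappa_1(s-u)^2-as^2,\ \kappa_2(s+u)^2+as^2\}.
$$
Indeed, the left side is affine in $k$. At $k=1-a$ it equals
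$$
\frac{a^2r^2+a(u-s)r}{1+a}+(1-a)s^2-su.
$$
Minimizing in $r$ gives the first branch of $\mathcal M$. Replacing $a$ by $-a$ gives the second.

For $U\ge0$ define the Lipschitz function
$$
H(s,U)=\begin{cases}2s-U\operatorname{sign}s,&U\le|s|,\\ s|s|/U,&U>|s|.\end{cases}
$$
It satisfies
$$
\mathcal M(s,u)+aH(s,U)u\ge\tfrac12(s^2-U^2)\quad\text{for }|u|\le U.\tag{19}
$$
To check this, note that the left side is concave in $u$, so it suffices to take $u=\pm U$. By homogeneity, sign symmetry and continuity, take $s=1$. Put $\Gamma=aUH(1,U)=a-a(1-U)_+^2$. The required inequalities are
$$
\begin{gathered}
\min\{\kappa_1(1-U)^2-a,\ \kappa_2(1+U)^2+a\}\ge-\Gamma,\\
\min\{\kappa_1(1+U)^2-a,\ \kappa_2(1-U)^2+a\}\ge\Gamma.
\end{gathered}
$$
They follow from $\kappa_1\ge a$, $\kappa_2\ge0$ and $0\le\Gamma\le\min\{a,2aU\}$.

Write $v_i=k_i(t)\sigma_i$. Apply (18) and (19) at every node with $w=w_i^0$ and $U=ab_i$, then sum and integrate. Using $\langle s,r\rangle=0$, the bound on $w-w^0$, and (16) and (17), one obtains
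$$
\langle s+\beta r,v\rangle\ge\tfrac12\big(1-a^2D^2-o(1)\big)\|s\|^2.
$$
For large $N$ the right side is unbounded as $t_*\to\infty$, which contradicts (15). The three bounds together give the margin.

**Theorem 4.** *Fix $\gamma,\mu>0$ and $0<a<1$. Let $T_N^*$ be the supremum of $T$ such that the ring of $N$ unit-frequency harmonic oscillators synchronizes for all continuous $\varphi_i$ in the sector $[\mu(1-a),\mu(1+a)]$ and all symmetric delays in $[0,T]$. Then*
$$
\sqrt{1-a^2}\le\liminf_{N\to\infty}\frac{aNT_N^*}{2\pi}\le\limsup_{N\to\infty}\frac{aNT_N^*}{2\pi}\le1.
$$
*If $a\le0.3$, then*
$$
T_N^*=(1+o(1))\,\frac{2\pi}{aN}.
$$

Finally, by (5), any fixed $T'<2\sqrt q/m=\sqrt{1-a^2}$ passes the frequency test on all rings of a sufficiently small fixed weight. Suppose that (P) becomes valid for $N$ nodes when $T$ is replaced by $k_NT$ in the test. Then $k_NT_N^*\ge T'$. Taking $a=1/\sqrt2$ gives the last result.

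**Corollary 2.** *Any such factors satisfy $\liminf k_N/N\ge1/(4\pi)$, even if only symmetric delays are admitted. The factors of Theorem 1 satisfy $K_N/N\to1/\pi$.*

## 4. Example

Take a ring of harmonic oscillators with $\gamma=1$ and $\varphi(\sigma)=\sigma+|\sigma|/2$. The sector is $[1/2,3/2]$. By (6), the uncorrected test accepts every $T<3/32$, whatever the size of the ring.

Apply Lemma 1 with $R=1$, $h=1/2$, $\xi^-=0$, and $\xi^+$ equal to $D\ge1$ on half of the period and to zero on the other half. Then
$$
J_{\xi^+}=\cos t+\tfrac D2|\cos t|,\qquad J_{\xi^-}=\cos t+\tfrac12|\cos t|.
$$
The integral in (10) is at least $\frac{D-5}{4}\int_0^{2\pi}|\ell_c\cos t|\,dt$, which is positive for $D>5$.

Hence, for large $N$, some smooth symmetric delays bounded by $32/N$ prevent synchronization. By Theorem 4, all symmetric delays bounded by $10.8/N$ preserve it. Since this $\varphi$ is positively homogeneous, the wave can be scaled to an arbitrarily small amplitude.

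## 5. Conclusion

For harmonic oscillators with a positive sector and a bounded Laplace spectrum, neither a nonlinearity nor time variation of symmetric delays alone makes the delay margin shrink with the network. Together they reduce its worst-case value to order $1/N$, for every nonlinear coupling function in the sector. The circle criterion with a common sector and a scalar multiplier therefore needs a correction factor of order $N$, and such a factor suffices.

The negative results concern global synchronization. For a general $\varphi$ the wave has amplitude of order $N^2$, and no loss of local stability is claimed. For $a>0.3$ the constant in the ring margin is determined only within the factor $\sqrt{1-a^2}$. Vector outputs and node-dependent multipliers are not covered by the corrected criterion.
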